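# Samples versus Rounds: Tight Bounds for Concave Bandits on a Line

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In a multi-armed bandit problem, a learner draws noisy rewards from a set of arms in order to find a good one. If the arms lie on a line and their expectations are concave, most of them never need to be tried. Szögi [1] showed that among $n$ equally spaced arms, an $\varepsilon$-optimal one can be found with probability $1-\delta$ from

$$\mathcal O\Big(\varepsilon^{-2}\big((\log n)^2+\log n\,\log(1/\delta)\big)\Big)$$

samples, taken in order $\log n$ rounds. We determine, up to absolute constants, the optimal number of samples for every number of rounds.

Throughout, rewards are 1-subgaussian, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/16$. The letters $c,C$ denote positive absolute constants. For $r$ rounds, put

$$H=\frac{\log(1/\delta)}{\varepsilon^2},\qquad a_k=\frac{3^k-1}{2},\qquad \Phi_k=\big(n\,r^{r-k}H^{a_k}\big)^{1/(r-k+a_k)},\qquad \Phi=\max_{0\le k\le r}\Phi_k .$$

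There are two main results. Neither assumes a bound on the range or the slope of the expectations.

**Limited rounds.** For equally spaced arms and $r\le\lceil\log_2n\rceil$, the optimal sample complexity is $\Theta(\Phi)$, and further rounds gain only a constant factor. The upper bound holds for arbitrary positions of the arms (Theorems 1 and 2).

| Rounds | Optimal order for equally spaced arms |
|---|---|
| $1$ | $nH$ |
| $2$ | $(nH)^{1/2}+n^{1/4}H$ |
| $3$ | $(nH)^{1/3}+(nH^4)^{1/5}+n^{1/13}H$ |
| $\lceil\log_2n\rceil$ or more | $\log n+H$ |

**Unlimited rounds.** For equally spaced arms and deterministic algorithms, the optimal sample complexity lies between $\log_\varphi n-2+cH$ and $\log_\varphi n+CH$, where $\varphi$ is the golden ratio (Theorem 4). Thus noise adds to the cost of noiseless Fibonacci search only a term independent of $n$.

## II. Multi-armed Bandits

Each sample of an arm $x$ is an independent reward from a fixed distribution with expectation $f(x)$. An arm is *$\varepsilon$-optimal* if its expectation is within $\varepsilon$ of the largest one.

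**Definition 1.** *An $r$-round algorithm chooses, in each of $r$ rounds, a finite list of arms and then observes one reward for each entry. The list and its length may depend on earlier rounds and on internal randomness.*

**Definition 2.** *An algorithm is $(\varepsilon,\delta)$-PAC with sample complexity $T$ if it never takes more than $T$ samples and, on every admissible instance, returns an $\varepsilon$-optimal arm with probability at least $1-\delta$.*

Without structure, the optimal sample complexity is $\Theta(nH)$ [3], [4]. For concave Lipschitz functions on an interval, $\varepsilon^{-2}$ is attainable up to logarithms [5]. The sharpest published bound we know in one dimension is the following.

**Statement 1** ([6]). *For concave $f:[0,1]\to[0,1]$ there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity $\mathcal O\big(H(\log\log(1/\delta))^4\big)$.*

That algorithm uses at least order $\log(1/\varepsilon)$ rounds. Noiseless search for a maximum was solved by Kiefer [7], and its parallel form by Karp and Miranker [8]. The term $\Phi_0=rn^{1/r}$ is the familiar cost of such a search.

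Bandits with few rounds were studied in [9]. The closest work is that of Duchi, Ruan and Yun [10] on batched convex optimization over continuous domains. For one variable and a fixed Lipschitz constant, their error rate is $T^{-(1-3^{-r})/2}$ up to lower-order factors. This corresponds to $\Phi_r$ with $n=1/\varepsilon$, so that exponent is theirs. The idea of hiding nested perturbations from successive rounds also appears there.

The two extreme terms do not determine the answer. For example, if $r=2$ and $n=H^4$, both are of order $H^2$, whereas $\Phi_1$ is of order $H^{5/2}$. We will repeatedly use

$$T\ge\Phi_k\iff (T/r)^{r-k}(T/H)^{a_k}\ge n. \tag{1}$$

## III. Subgaussian Random Variables and Relative Entropy

The proofs rely only on the following standard facts; see [2].

**Definition 3.** *$X$ is $\sigma$-subgaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

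**Statement 2.** *For such an $X$ and $t>0$, each of the events $X-\mathbb EX\ge t$ and $X-\mathbb EX\le-t$ has probability at most $e^{-t^2/(2\sigma^2)}$. The mean of $q$ independent 1-subgaussian variables is $q^{-1/2}$-subgaussian. Convex combinations of $\sigma$-subgaussian variables are $\sigma$-subgaussian.*

**Statement 3.** *Let $Q,Q'$ be the laws of a run of one algorithm in two environments, possibly including a hidden parameter with the same prior in both. Suppose that each reward, given the past and the parameter, is Gaussian with variance 1 in both or has the same law in both. Then $\mathrm{KL}(Q\|Q')$ is half the $Q$-expectation of the sum of the squared differences of the means. Also, $\mathrm{KL}(Q\|Q')\ge Q(A)\log(1/Q'(A))-\log2$ for every event $A$.*

Since $\delta\le1/16$, it follows that

$$Q(A)\ge3/8\ \text{ and }\ Q'(A)\le\delta\quad\Longrightarrow\quad \mathrm{KL}(Q\|Q')\ge\tfrac18\log(1/\delta). \tag{2}$$

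## IV. Finitely Many Arms with a Concave Structure

**Assumption 1.** *The arms are $n$ known distinct real numbers, and $f$ is an unknown concave function on their convex hull.*

**Assumption 2.** *Every reward distribution is 1-subgaussian.*

Algorithm 1 reduces a set $S$ of arms to a prescribed size in one round. It samples every $N$th arm. These arms are the *pivots*, and the closed intervals between consecutive pivots are the *cells*. It then looks for an interval that is both high and long, and keeps a sparse set of arms around it.

The *dyadic intervals* are the closed intervals obtained from $[\min S,\max S]$ by repeated halving. Given an estimate $\hat g$ and an accuracy $h$, the *score* of $D=[y,y+\ell]$ is

$$\min\{\hat g(y),\hat g(y+\ell)\}+h\log_2\ell .$$

Scale-dependent corrections of this kind are used in multiscale testing [11]. Here the correction keeps the number of pivots out of the union bound.

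**Algorithm 1**

```
Input: a set S of arms, a target size m' ≥ 1, a loss η > 0, a risk γ in (0,1)
Output: a nonempty subset of S with at most m' arms
  if |S| ≤ m' then return S
  N = max{1, ⌊m'/412⌋},  h = Nη/18,  β = γ/300,  q = ⌈2 log(1/β)/h²⌉
  The pivots are the arms of S of rank 1, N+1, 2N+1, ..., and the last arm.
  Sample every pivot 2q times.
  Let ĝ linearly interpolate the means of the first q samples.
  Choose a dyadic interval D = [y, y+ℓ] of maximal score.
  if m' < 412 then
    Take a cell containing y.
    return its endpoint whose last q samples have the larger mean
  end if
  Cut V = [y − 17ℓ, y + 17ℓ] into 68N closed pieces of length ℓ/(2N).
  return the first and last arm of S in every piece, together with
         all arms of S in the cells of length ≥ ℓ/4 that meet V
```

A maximal score exists because $\hat g$ is bounded. Algorithm 2 chooses the target sizes, with rounds numbered backwards. The loss and the risk are divided geometrically among the rounds, as in [3] and [6].

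**Algorithm 2**

```
Input: ε, δ, r
Output: an arm
  U(0) = 1
  U(j) = min{ (Φ/r)·U(j−1), (Φ/H)·U(j−1)³ }  for j = 1, ..., r
  m(j) = 4^j · U(j)  for j = 0, ..., r
  S = the set of all arms
  for j = r, r−1, ..., 1 do
    S = output of Algorithm 1 on S with m' = m(j−1), η = ε/2^j, γ = δ/2^j
  end for
  return the only arm of S
```

**Theorem 1.** *Under Assumptions 1–2, for every $r\ge1$, Algorithm 2 is a deterministic $r$-round $(\varepsilon,\delta)$-PAC algorithm with sample complexity at most $C\Phi$.*

**Lemma 1.** *Let $g$ be continuous and concave on $[\min S,\max S]$, with maximum $G=g(z)$, and let $\beta\le1/300$. Suppose that for every fixed $x$ and integer $u\ge1$, each of the events $\hat g(x)-g(x)\ge uh$ and $\hat g(x)-g(x)\le-uh$ has probability at most $\beta^u$. Then, with probability at least $1-260\beta$, every dyadic interval $D$ of maximal score satisfies*

$$g(x)>G-9h\quad\text{and}\quad|x-z|\le16|D|\qquad\text{for all }x\in D .$$

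*Proof.* Let $w>0$ be the length of the interval $\{g\ge G-h\}$. This interval contains a dyadic interval $D_0$ with $|D_0|>w/4$. If $g(x)\ge G-th$ with $t\ge1$, then $g(z+(x-z)/t)\ge G-h$, and hence $|x-z|\le tw$.

Say that $D$ has type $(a,i)$ if $a=\lfloor(G-\min_Dg)/h\rfloor$ and $|D|=2^{-i}|D_0|$. Such an interval lies within distance $(a+1)w$ of $z$. There are therefore fewer than $8(a+1)2^i$ intervals of this type.

Except with probability $2\beta$, the score of $D_0$ exceeds $G-2h+h\log_2|D_0|$. Suppose $u=a+i-2\ge1$. An interval of type $(a,i)$ can reach that score only if $\hat g-g\ge uh$ at its endpoint with the smaller value of $g$. The total probability of these exceptions is at most

$$2\beta+\sum_{u\ge1}\sum_{a\ge0}8(a+1)2^{u+2-a}\beta^u=2\beta+\frac{256\beta}{1-2\beta}\le260\beta .$$

Outside them, a maximizer has $a+i\le2$. Its type is nonempty, so $1<32(a+1)2^{-a}$. This forces $a\le8$ and gives the first inequality. For the second,

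$$|x-z|\le(a+1)w\le4(a+1)2^i|D|\le16(a+1)2^{-a}|D|\le16|D|. \qquad\square$$

**Lemma 2.** *Let $|S|\le m$ and $1\le m'\le m$. Algorithm 1 returns between 1 and $m'$ arms and takes at most*

$$C\,\frac m{m'}\Big(1+\frac{\log(300/\gamma)}{(m'\eta)^2}\Big)$$

*samples. With probability at least $1-\gamma$, some returned arm has expectation at least $\max_Sf-\eta$.*

*Proof.* Assume $|S|>m'$. There are at most $3m/N$ pivots and $N\ge m'/824$, which gives the number of samples.

Let $g$ linearly interpolate $f$ at the pivots. It is concave, it satisfies $g\le f$, and it attains its maximum $G$ at a pivot $z$. By Statement 2, Lemma 1 applies. When bounding the loss, we work on the event of that lemma.

If $m'<412$, every arm is a pivot. One endpoint of the chosen cell has expectation at least $g(y)>G-9h$. The last $q$ samples are independent of $D$, so both compared means are within $h$ of their expectations, except with probability $4\beta$. The loss is then below $11h<\eta$, and the total risk is at most $264\beta<\gamma$.

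Now let $m'\ge412$. At most $138$ cells of length at least $\ell/4$ meet $V$, and each holds at most $2N$ arms. So at most $276N+136N\le m'$ arms are returned. The output is nonempty, because a cell containing $y$ is either kept or contained in $V$.

By concavity, some best arm $x^*$ of $S$ lies in a cell with endpoint $z$, and $z\in V$. If this cell has length at least $\ell/4$, then $x^*$ is returned.

Otherwise $x^*\in V$. Let $y'$ be the endpoint of $D$ farther from $x^*$, and put

$$t=|y'-x^*|\ge\ell/2,\qquad \sigma=\frac{f(x^*)-G+9h}{t}>0 .$$

Since $f(y')>G-9h$, concavity gives

$$f(x)\ge f(x^*)-\sigma|x-x^*|\qquad\text{for }x\text{ between }x^*\text{ and }y'. \tag{3}$$

Apply (3) to the endpoint of the cell that lies in the direction of $y'$. We obtain $G\ge f(x^*)-\sigma\ell/4$. Hence $\sigma t\le\sigma\ell/4+9h$, and so $\sigma\le36h/\ell$.

Finally, take a piece containing $x^*$ and its extreme arm in the direction of $y'$. This arm is returned. By (3), its loss is at most $\sigma\ell/(2N)\le18h/N=\eta$. □

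*Proof of Theorem 1.* Write $U_j,m_j$ for $U(j),m(j)$. Put $b=\Phi/r$ and $\kappa=\Phi/H$. Both are at least 1, because $\Phi_0\ge r$ and $\Phi_r\ge H$. Thus $U_j$ is nondecreasing.

The second entry in the minimum defining $U_j$ is the smaller one exactly when $U_{j-1}^2<b/\kappa$. This happens on an initial segment $j=1,\dots,k$, possibly empty. Since $a_j=3a_{j-1}+1$, (1) gives

$$U_r=b^{r-k}\kappa^{a_k}\ge n .$$

Consequently, round $j$ starts with at most $m_j$ arms, and the last round leaves $m_0=1$. By Lemma 2, the total loss is at most $\varepsilon$ with probability at least $1-\delta$.

In round $j$ we have $\eta^{-2}\log(300/\gamma)\le C8^jH$. The number of samples is therefore at most

$$C\sum_{j=1}^r\Big(\frac{m_j}{m_{j-1}}+8^jH\frac{m_j}{m_{j-1}^3}\Big)\le C\sum_{j=1}^r\Big(\frac{4\Phi}r+64\cdot2^{-j}\Phi\Big)\le68C\Phi. \qquad\square$$

**Remark 1.** *Since $r-k+a_k\ge r$, the choice $r=\lceil\log_2n\rceil$ gives $\Phi\le2\max\{r,H\}$.*

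## V. Lower Bounds for Finitely Many Arms

**Theorem 2.** *Suppose that a possibly randomized $r$-round algorithm with sample complexity $T$ is $(\varepsilon,\delta)$-PAC under Assumption 1, for Gaussian rewards of variance 1. Then $T\ge c(\log n+H)$. If $r\le\lceil\log_2n\rceil$, the following also hold.*

*(a) If the arms are equally spaced, then $T\ge c\Phi$.*

*(b) For every set of $n$ arms, $T\ge c\max\{\Phi_0,\Phi_1\}$. This maximum equals $\Phi$ when $n\ge H^{3r/2}$.*

To obtain $\Phi_k$, we force the algorithm to spend $r-k$ rounds looking for a small block of arms. Noise then hides one further level of that block in each of the last $k$ rounds.

**Lemma 3.** $T\ge H/36$.

*Proof.* Take the two affine functions that run from $0$ to $3\varepsilon$ across the arms in opposite directions. They have no common $\varepsilon$-optimal arm. The relative entropy of the two runs is at most $9\varepsilon^2T/2$, so (2) gives the claim. □

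Fix $k\in\{0,\dots,r\}$. Set $s_0=1$ and $s_1=2$. For $1\le j\le k$, let $s_{j+1}$ be the least power of two with

$$s_{j+1}\ge200\cdot8^j\,(T/H)\,s_j^3. \tag{4}$$

By Lemma 3 this sequence increases. We have $3^k=2a_k+1$, $\sum_{j=1}^k3^{k-j}=a_k$ and $\sum_{j=1}^kj3^{k-j}\le3a_k$. Therefore

$$s_{k+1}\le2^{3^k}\prod_{j=1}^k(400\cdot8^jT/H)^{3^{k-j}}\le2(CT/H)^{a_k}. \tag{5}$$

The sequence will be continued by increasing powers of two up to some $s_M$, where $M\ge k+1$. Suppose there are arms $x_0<\dots<x_{s_M-1}$, and draw $\theta$ uniformly from their indices.

Partition the indices into consecutive blocks of size $s_j$, and let $I_j$ be the block containing $\theta$. Let $d_j(x)$ be the distance from $x$ to the convex hull of the arms indexed by $I_j$. For positive slopes $\lambda_i$, define the concave functions

$$f_j(x)=-\max_{j\le i\le M}\lambda_id_i(x).$$

The instance is $f_0$. Its maximum is $f_0(x_\theta)=0$.

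**Lemma 4.** *Suppose that either (A) $x_t=t$ for all $t$, with any further real points allowed as arms, or (B) the set of arms is finite and $k\le1$. Then there are slopes and sets of arms $J_1\subset\dots\subset J_M$ with the following properties.*

1. *The two values of $\theta$ in a block $I_1$ give instances with no common $\varepsilon$-optimal arm.*
2. *For $j\ge1$, the block $I_j$ determines $f_j$ and $J_j$. On arms outside $J_j$, we have $f_i=f_j$ for all $i\le j$. A given arm belongs to $J_j$ for at most three values of $I_j$.*
3. *For $1\le j\le k$, we have $|f_0-f_j|\le2^{j+2}\varepsilon s_j$ on all arms.*

*Proof.* In case (A), take $\lambda_j=2^{j+2}\varepsilon$ and $J_j=\{d_j<s_j\}$. These sets are nested, and a point lies in $J_j$ for at most three blocks. Property 1 follows from $f_0(x)\le-4\varepsilon|x-\theta|$. For $i<j$,

$$\lambda_id_i\le\tfrac12\lambda_j(d_j+s_j).$$

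The right side is at most $\lambda_jd_j$ outside $J_j$, and at most $\lambda_js_j$ on $J_j$. This gives properties 2 and 3.

In case (B), let $\lambda_0$ be $4\varepsilon$ divided by the distance between the two arms of $I_1$. Let $\rho$ be the smallest distance between arms. Choose constants $\lambda_1,\lambda_2,\dots$ successively, so that $\lambda_j\rho\ge\lambda_id_i(x)$ for all $i<j$, all arms $x$ and all $\theta$. Let $J_j$ consist of the arms indexed by $I_j$. Property 2 follows, since $d_j\ge\rho$ on the other arms. Every arm except $x_\theta$ has $f_0\le-4\varepsilon$, and $|f_0-f_1|\le4\varepsilon$ on all arms. □

Number the rounds backwards, from $r$ to $1$. Let $Q$ be the law of $\theta$ and the run when round $j$ has Gaussian rewards with mean function $f_{\min\{j,k+1\}}$. Let $E$ be the event that no arm of $J_{k+1}$ is sampled in the rounds $j>k$.

**Lemma 5.** *If $Q(E)\ge7/8$, then for some $\theta$ the algorithm errs on $f_0$ with probability greater than $\delta$.*

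*Proof.* Suppose not. Let $A$ be the event that the output is not $\varepsilon$-optimal for $f_0$. Under $Q$, the run depends on $\theta$ only through $I_1$. Hence $Q(A)\ge1/2$ and $Q(A\cap E)\ge3/8$.

Define $Q'$ like $Q$, but with mean function $f_0$ in the rounds $j\le k$. On $E$, it coincides with the law of the true run, so $Q'(A\cap E)\le\delta$.

Under $Q$, the list chosen in a round $j\le k$ depends on $\theta$ only through $I_{j+1}$. Given this list and $I_{j+1}$, each entry lies in $J_j$ with probability at most $3s_j/s_{j+1}$. Statement 3, Lemma 4 and (4) give

$$\mathrm{KL}(Q\|Q')\le\sum_{j=1}^kT\,\frac{3s_j}{s_{j+1}}\,\frac{(2^{j+2}\varepsilon s_j)^2}{2}\le\frac{24}{200}\log\frac1\delta .$$

This contradicts (2). □

Put $p=r-k$ and $B=(1+24T/p)^p$, with $B=1$ if $p=0$.

**Lemma 6.** *If $s_{j+1}=2s_j$ for $k<j<M$ and $2^{M-k-1}\ge64B$, then $Q(E)\ge7/8$.*

*Proof.* Let $t_1,\dots,t_p$ be the lengths of the first $p$ lists, in chronological order. Set $L_0=M$. Let $L_i$ be the largest $j$ with $k<j\le L_{i-1}$ such that the $i$th list avoids $J_j$. If there is no such $j$, set $L_i=k$. Then $L_p>k$ implies $E$.

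Fix the internal randomness and all noise variables, so that only $\theta$ is random. If $L_i=j>k$, all samples so far lie outside $J_j$, where $f_{k+1}=f_j$. Every parameter in $I_j$ therefore produces the same first $i$ rounds and the same $L_1,\dots,L_i$. So, conditionally on this history and on $I_{L_i}$, the parameter is uniform on $I_{L_i}$.

Condition in this way on the first $i-1$ rounds, and put $X_i=2^{L_{i-1}-L_i}$. For an integer $u\ge0$, the event $X_i>2^u$ requires that $L_{i-1}-u>k$ and that the $i$th list meets $J_{L_{i-1}-u}$. Its probability is at most $3t_i2^{-u}$. If $t_i\ge1$, then $X_i>y$ has probability at most $6t_i/y$ for every $y>0$. Hence

$$\mathbb E\sqrt{X_i}\le\int_0^\infty\min\{1,6t_i/v^2\}\,dv=\sqrt{24t_i}.$$

If $t_i=0$, then $X_i=1$. It follows that $\prod_i\sqrt{X_i/(1+24t_i)}$ has expectation at most 1. By Markov's inequality and the arithmetic–geometric mean inequality, with probability at least $7/8$,

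$$2^{M-L_p}=\prod_iX_i<64\prod_i(1+24t_i)\le64B\le2^{M-k-1}.$$

In that case $L_p>k$. □

*Proof of Theorem 2.* Take any $k$ if the arms are equally spaced, and $k\le1$ otherwise. Choose the least $M$ allowed in Lemma 6. If $n\ge s_M$, Lemmas 4–6 contradict the PAC property. Thus, by (5),

$$n<256\,B\,(CT/H)^{a_k}. \tag{6}$$

For $k=0$ this gives $n<256e^{24T}$. Since at least one sample is needed, $\log n\le30T$. Together with Lemma 3, this proves the first claim.

If $r\le\lceil\log_2n\rceil$, then $r\le90T$. For $p\ge1$ we get

$$B\le(114T/r)^p(r/p)^p\le(114T/r)^pe^k ,$$

and the final bound also holds for $p=0$. Since $k\le a_k$, (6) becomes

$$n\le C^{\,r-k+a_k}(T/r)^{r-k}(T/H)^{a_k}.$$

By (1), $CT\ge\Phi_k$.

Finally, suppose $n\ge H^{3r/2}$, and put $T_0=\max\{\Phi_0,\Phi_1\}\ge H^{3/2}$. For $k\ge1$, passing from $k$ to $k+1$ multiplies $(T_0/r)^{r-k}(T_0/H)^{a_k}$ by $(T_0/H)^{3^k}r/T_0\ge1$. So (1) gives $T_0\ge\Phi_k$ for all $k$. □

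**Corollary 1.** *Under Assumptions 1–2, let there be $n\ge16$ equally spaced arms. For every sufficiently large constant $A$, the least number of rounds that permits sample complexity $A(\log n+H)$ is, up to factors depending only on $A$,*

$$\log\log n+\frac{\log n}{\log(2+H/\log n)} .$$

*Proof.* Put $u=\log n$ and $v=2+H/u$. Let $r_1=\lceil u/\log v\rceil$, and let $r_2=\mathcal O(\log u)$ be the least integer with $a_{r_2}\ge u$. Take $r=r_1+r_2\le5u$ and $T=10(u+H)$. Then $T/r\ge v$ and $T/H\ge e$. In (1), the first factor is at least $n$ when $k<r_2$, and the second is at least $n$ otherwise. So $\Phi\le T$, and Theorem 1 applies.

For the converse we may assume $r\le\lceil\log_2n\rceil$. Theorem 2 gives $\Phi\le A'(u+H)$, where $A'\ge1$ depends only on $A$. The term $\Phi_0$ gives $u/r\le\log(A'v)+\log(u/r)$, and hence $r\ge u/(2\log(A'v))$. If $H\le u$, this is already of order $u$. If $H>u$, the term $\Phi_r$ gives $a_r\ge u/\log(2A')$, so $r$ is also at least of order $\log u$. □

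## VI. Lipschitz Continuous Case

The same terms govern the continuous problem of [1].

**Assumption 3.** *The set of arms is $[0,1]$, and $f$ is concave and $L$-Lipschitz for a known $L\ge3\varepsilon$.*

**Theorem 3.** *Under Assumptions 2–3, define $\Phi$ with $n=\lceil L/\varepsilon\rceil+1$. For every $r\ge1$, the optimal sample complexity of $r$-round $(\varepsilon,\delta)$-PAC algorithms lies between $c\Phi/r$ and $C\Phi$.*

*Proof.* The uniform grid of $n$ points contains an $\varepsilon/2$-optimal arm. Running Algorithm 2 on it with accuracy $\varepsilon/2$ gives the upper bound.

For the lower bound, Lemma 3 remains valid because $L\ge3\varepsilon$. Fix $k$ and use case (A) of Lemma 4 on $[0,s_M]$. Take $M=r+1$ and $s_{j+1}=Ks_j$ for $k<j\le r$, where $K$ is the power of two in $[24T,48T)$.

Consider the auxiliary run in which every round $j$ has mean function $f_j$. In a round $j>k$, each sample lies in $J_j$ with conditional probability at most $3/K$. With probability at least $7/8$, no such sample occurs. On that event the auxiliary law agrees with $Q$, and $E$ holds. Hence $Q(E)\ge7/8$.

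After rescaling to $[0,1]$, every $f_0$ is $2^{r+3}\varepsilon s_M$-Lipschitz. Lemma 5 and (5) therefore force

$$n/2\le L/\varepsilon<2^{r+4}(48T)^{r-k}(CT/H)^{a_k}.$$

Since $r-k+a_k\ge r$, we obtain $T\ge c(nH^{a_k})^{1/(r-k+a_k)}\ge c\Phi_k/r$. □

## VII. Equally Spaced Arms with Unlimited Rounds

**Assumption 4.** *The arms are $1,\dots,n$.*

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Algorithm 3 runs Kiefer's search [7] with a single noisy sample per arm. It stops when three rewards are close, a rule similar to the flatness tests in [1] and [5]. It then passes a set of $\mathcal O(\sqrt H)$ arms to Algorithm 2.

**Algorithm 3**

```
Input: ε, δ
Output: an arm
  h = sqrt(20000 log(200/δ)),  a = 0,  j = least index with F(j) > n
  loop
    ℓ = F(j),  b = a + ℓ,  x = a + F(j−2),  x' = a + F(j−1)
    Sample once each of x, x' that is an arm and has not been sampled.
    Positions that are not arms have reward −∞.
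    if j = 4, or three of a, x, x', b are arms whose rewards
       differ by at most 4h, then leave the loop
    if the reward of x' exceeds that of x then a = x
    j = j − 1
  end loop
  s = max{1, ⌊ℓε/(1020h)⌋}
  S = the arms in [a − 4ℓ, b + 4ℓ] that are divisible by s
  if |S| ≤ 1 then return its element, or arm 1 if S is empty
  return the output of Algorithm 2 on S with ε/2, δ/2, r = ⌈log₂|S|⌉
```

**Theorem 4.** *Under Assumptions 1, 2 and 4, Algorithm 3 is $(\varepsilon,\delta)$-PAC with sample complexity at most $\log_\varphi n+CH$. Every deterministic algorithm that is $(\varepsilon,\delta)$-PAC under these assumptions has sample complexity at least $\log_\varphi n-2+H/144$.*

Let $x^*$ be a best arm, and write $\Delta(y)=f(x^*)-f(y)$. Let $W$ be the set of consecutive arms with $\Delta\le h$, and put $w=|W|$.

**Lemma 7.** *With probability at least $1-\delta/2$, when the loop ends the interval $(a,b)$ meets $W$ and $w/4\le\ell\le255w$.*

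*Proof.* An arm at distance $w$ from $x^*$ is outside $W$. Concavity therefore gives

$$|y-x^*|\le w\max\{1,\Delta(y)/h\}\qquad\text{for every arm }y. \tag{7}$$

In each step, the points $a,x,x',b$ are at least $F_{j-3}\ge\ell/5$ apart. Call a step *early* if $\ell\ge w/4$. The arms sampled in early steps are at least $w/20$ apart. By (7), for each integer $u\ge1$, at most $41u$ of them have $(u-1)h\le\Delta<uh$. This holds on every run.

Apply Statement 2 to each new sample, conditionally on the past. Except with probability

$$\sum_{u\ge1}82u\,e^{-u^2h^2/20000}\le\delta/2,$$

every early sample of an arm $y$ has error at most $(h+\Delta(y))/100$. We work on this event. If the reward of an early sampled arm $y$ is at least that of another one $y'$, then

$$\Delta(y)\le1.03\,\Delta(y')+0.03h. \tag{8}$$

Call the one of $x,x'$ with the larger reward the *winner*, with ties going to $x$. It has the largest reward seen so far, and it is an inner point of the next step.

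*In every early step, $(a,b)$ meets $W$.* This is clear until $x^*$ is discarded. When that happens, the loser lies between the winner $y$ and $x^*$. Since $F_{j-1}\le3F_{j-3}$, the loser has gap at most $\frac23\Delta(y)$. Then (8) gives $\Delta(y)\le h/10$. By (8) again, all later early winners lie in $W$.

*The loop ends in an early step.* Initially $\ell>w$. Consider the first step with $\ell\le w$, if it is reached. This step and the next are early. The interval $(a,b)$ meets $W$ but cannot contain it, so one endpoint lies in $W$. Suppose it is $b$; the other case is symmetric. By (8), the winner has gap at most $2h$, and so does every arm between the winner and $b$.

If the winner is $x$, the three arms $x,x',b$ trigger the stopping rule. If the winner is $x'$ and the loop continues, the next sample lies between $x'$ and $b$, and these three arms trigger it.

*At the end, $\ell\le255w$.* This is clear if $j=4$ or $\ell\le w$. Otherwise, two of the three arms that caused the stop lie weakly on the same side of $x^*$. Let $y$ be the farther one. We have $|y-x^*|\le\ell+w\le2\ell$, so the nearer one has gap at most $0.9\,\Delta(y)$. Therefore

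$$0.1\,\Delta(y)\le4h+(h+\Delta(y))/50,$$

and $\Delta(y)\le51h$. Now (7) gives $\ell/5\le|y-x^*|\le51w$. □

The next lemma realizes the classical adversary for Fibonacci search with concave functions.

**Lemma 8.** *Let $1\le t\le\log_\varphi n-1$. For every deterministic algorithm there are two concave functions with no common $\varepsilon$-optimal arm that differ by at most $6\varepsilon$ on every arm. They agree on the arms used in the first $t$ samples when these samples are answered without noise.*

*Proof.* We maintain an interval of *candidates*, initially all arms. The first sampled arm becomes the *leader* and receives value 0. Put $\lambda_i=\varepsilon(10n)^{t+1-i}$.

Suppose sample $i$ is a candidate other than the leader. We declare one of these two arms the winner, by a rule given below. The new arm receives the value that makes the winner's value $v_i$ exceed the loser's by $\lambda_i$. The winner becomes the leader. The loser and all candidates behind it are removed.

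Let $g_i$ be the affine function that takes the loser's value at the loser and rises towards the winner with slope of magnitude $2\lambda_i$. Later samples of the arms just removed are answered by $g_i$. A repeated sample of the leader receives its recorded value.

To choose the winner, let $p\le q$ be the distances from the leader to the nearest removed positions on its two sides. Positions $0$ and $n+1$ count as removed. Put $V=\max\{q,\varphi p\}$, so that $p+q\le\varphi V$.

- If the sample is on the side of $p$, letting the leader win gives a new value $V'\ge q\ge V/\varphi$.
- If it is on the side of $q$, letting the leader win gives $V'\ge p$, and letting the new arm win gives $V'\ge q/\varphi$. One of these choices gives $V'\ge V/\varphi$.

After the first sample, $V\ge(n+1)/\varphi$. After at most $t$ samples we thus have $V>\varphi$, so at least two candidates remain. Let $z$ be the leader, $v$ its value, and $d$ the distance between the extreme candidates. Define

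$$g_\pm(y)=v\pm3\varepsilon(y-z)/d,\qquad f_\pm=\min\{g_\pm,\ \min_ig_i\}.$$

Both $f_\pm$ are concave. We have $g_i\le v_i-\lambda_i$ on the arms removed in step $i$, and $g_i\ge v_i+\lambda_i$ on the candidates left by that step. Every later affine function, including $g_\pm$, stays within $4n\lambda_{i+1}<\lambda_i/2$ of $v_i$ on all arms.

It follows that $f_\pm=g_i$ on the arms removed in step $i$, and $f_\pm=g_\pm$ on the final candidates. So both functions reproduce all answers, and they differ by at most $6\varepsilon$. An arm removed in step $i$ has gap greater than $\lambda_i/2>\varepsilon$. The $\varepsilon$-optimal arms of $f_+$ and $f_-$ therefore lie in opposite outer thirds of the candidate interval. □

*Proof of Theorem 4.* The initial index satisfies $\varphi^{j-3}\le F_{j-1}\le n$, so the loop takes at most $j-2\le\log_\varphi n+1$ samples. Always $|S|\le9\ell/s+1=\mathcal O(\sqrt H)$. By Theorem 1 and Remark 1, the final call takes $\mathcal O(H)$ samples.

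On the event of Lemma 7, we have $W\subset[a-4\ell,b+4\ell]$ and $s-1\le(w-1)\varepsilon/(4h)$. The set $W$ extends at least $(w-1)/2$ to one side of $x^*$. By concavity, the $s$ consecutive arms starting at $x^*$ on that side lie in $W$ and are $\varepsilon/2$-optimal. One of them belongs to $S$, which proves the PAC property.

For the lower bound, put $t=\lfloor\log_\varphi n\rfloor-1$. If $t<1$, Lemma 3 suffices. Otherwise take the two functions of Lemma 8. Give the arms used in the first $t$ samples constant rewards, and all other arms Gaussian rewards of variance 1. Both instances satisfy Assumption 2.

The relative entropy of the two runs is at most $18\varepsilon^2\max\{T-t,0\}$. By (2), $T\ge t+H/144$. □

## VIII. Conclusion

For $n$ equally spaced arms with concave expectations and $r\le\lceil\log_2n\rceil$ rounds, the optimal PAC sample complexity is

$$\Theta\Big(\max_{0\le k\le r}\big(n\,r^{r-k}H^{a_k}\big)^{1/(r-k+a_k)}\Big),$$

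with absolute constants, for all $\varepsilon\le1$ and $\delta\le1/16$. The upper bound holds for any $n$ arms on a line, and it is tight for every such set once $n\ge H^{3r/2}$. With unlimited rounds and equally spaced arms,

$$\log_\varphi n+\mathcal O\big(\varepsilon^{-2}\log(1/\delta)\big)$$

samples suffice, and no deterministic algorithm can improve the coefficient of $\log n$.

Three questions are not settled here: whether the factor $r$ between the bounds of Theorem 3 can be removed, whether randomization improves the coefficient in Theorem 4, and what the complexity of a given unevenly spaced set is when $n<H^{3r/2}$. We have not optimized the absolute constants or the running time.

## References

[1] R. Szögi, "Stochastic recursive optimization: A structured multi-armed bandit problem," report supervised by B. Cs. Csáji.

[2] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

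[3] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[4] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *Journal of Machine Learning Research*, vol. 5, pp. 623–648, 2004.

[5] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM Journal on Optimization*, vol. 23, no. 1, pp. 213–240, 2013.

[6] A. Carpentier, C. Rouyer, A. Tsybakov, and A. Akhavan, "Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension," arXiv:2607.12938, 2026.

[7] J. Kiefer, "Sequential minimax search for a maximum," *Proceedings of the American Mathematical Society*, vol. 4, pp. 502–506, 1953.

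[8] R. M. Karp and W. L. Miranker, "Parallel minimax search for a maximum," *Journal of Combinatorial Theory*, vol. 4, pp. 19–35, 1968.

[9] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, vol. 44, no. 2, pp. 660–681, 2016.

[10] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," in *Proceedings of the 31st Conference on Learning Theory*, PMLR 75, 2018, pp. 3065–3162.

[11] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Annals of Statistics*, vol. 29, no. 1, pp. 124–152, 2001.
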